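# How Large Can the Step Size Be? Sharp Stability Thresholds for Markovian Stochastic Approximation and Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Zhang, Doan, Maguluri and Clarke proved a finite-time bound for $L$-Lipschitz stochastic approximation with drift $\alpha$ and Markovian noise, for constant step sizes up to order $\alpha/(L^2t_{\rm mix})$, ignoring a logarithm. We determine how far this result can be improved. For finite chains with mixing time at most $\tau$ and relaxation time at most $r\le\tau$, the largest step size that guarantees stability in every dimension has order
$$\min\Big\{\frac1{L\tau},\ \frac{\alpha}{L^2\sqrt{\tau r}}\Big\},$$
provided that $\tau$ and $L/\alpha$ exceed absolute constants. We also determine the order of the worst-case limiting mean-square error below this threshold. Affine recursions are stable up to order $\alpha/(L^2r)$, so the dependence on $\tau$ is caused by nonlinearity. Our examples are random walks on Ramanujan graphs, with dimension about the number of states. For Q-learning with linear function approximation, under the condition of Chen et al. with margin $\alpha$, we raise the admissible step size from order $\alpha/t_{\rm mix}$ to $\sqrt\alpha/t_{\rm mix}$. For small $\alpha$, a nine-state example diverges almost surely above this order.

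## 1 Introduction

Many reinforcement learning algorithms are stochastic approximation (SA) schemes driven by one trajectory of a Markov chain. A large constant step size removes the initial error quickly, but correlated samples can then destabilize the iterates. Finite-time guarantees therefore restrict the step size in terms of the memory of the chain.

For linear SA, such guarantees were obtained by Bhandari, Russo and Singal [3] and by Srikant and Ying [19]. Chen et al. [4] treated Lipschitz nonlinear SA without a projection. They require
$$\epsilon\tau_\epsilon\le\min\Big\{\frac1{4L},\frac{\alpha}{114L^2}\Big\},\tag{1}$$
where $\epsilon$ is the step size and $\tau_\epsilon$ is a mixing time at precision $\epsilon$. Their limiting error is proportional to $\epsilon\tau_\epsilon/\alpha$. They apply this result to Q-learning with linear function approximation, under a variant of the condition of Melo, Meyn and Ribeiro [14].

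Later work on nonlinear SA uses restrictions of the same form [7]. Haque and Maguluri [5] removed the logarithmic factors by means of the Poisson equation. Their constants involve uniform bounds on its solution, which in general scale with the mixing time. Lee and Lim [8] gave stability criteria for linear Q-learning based on joint spectral radii. Lower bounds that grow with the mixing time are known for several optimization problems [2, 15, 18].

A chain, however, has two time scales. The relaxation time measures the decay of correlations, and the mixing time measures how long the initial state remains detectable. They are comparable in examples such as the two-state chain of [18]. On a bounded-degree expander with $n$ vertices, the first is bounded and the second has order $\log n$. For linear SA on reversible chains, the asymptotic bias has been bounded through the spectral gap [6]. We know of no result that identifies which time scale governs the stability of nonlinear SA.

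We show that both do, and prove three results.

First, we give matching upper and lower bounds for the problem class of [4]. The first constraint in (1), which looks redundant because $\alpha\le L$, cannot be relaxed beyond its logarithm. In the second, the mixing time can be replaced by the geometric mean of the two time scales, and by nothing of smaller order. The lower bounds are worst-case over the dimension, and assume that $L/\alpha$ and the bound on the mixing time exceed absolute constants.

Second, we show that high dimension is needed for this effect. For a stationary chain and iterates in $\mathbb R^d$, the mixing time can be replaced by $d$ relaxation times, up to a logarithm.

Third, we show that Q-learning under the condition of [4] tolerates step sizes of order $\sqrt\alpha/t_{\rm mix}$. No better order is possible in terms of these two parameters.

## 2 Markov chains, SA and Q-learning

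Let $\{X_k\}$ be a Markov chain on a finite set $\mathcal X$, with transition matrix $P$ and stationary distribution $\mu$. Write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and its operator norm. With $\Pi f=\mathbb E_\mu f$, define
$$t_{\rm mix}=\min\{t\ge1:\max_x\|P^t(x,\cdot)-\mu\|_{TV}\le\tfrac14\},\qquad t_{\rm rel}=\min\{t\ge1:\|P^t-\Pi\|_\mu\le\tfrac12\}.$$
For reversible chains, $t_{\rm rel}$ has the order of the inverse absolute spectral gap; see [17] for the analogous notion without reversibility. We use the standard bounds [9]
$$\max_{x,x'}\|P^t(x,\cdot)-P^t(x',\cdot)\|_{TV}\le2^{-\lfloor t/t_{\rm mix}\rfloor},\qquad\|P^t-\Pi\|_\mu\le2^{-\lfloor t/t_{\rm rel}\rfloor}.\tag{2}$$
The first bound and Riesz–Thorin interpolation give $t_{\rm rel}\le4t_{\rm mix}$.

Given $F:\mathcal X\times\mathbb R^d\to\mathbb R^d$ and a deterministic $\theta_0$, SA seeks a zero of $\bar F(\theta)=\mathbb E_\mu F(X,\theta)$ through
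$$\theta_{k+1}=\theta_k+\epsilon F(X_k,\theta_k).\tag{3}$$

For Q-learning, take a finite Markov decision process (MDP) with reward $\mathcal R$, discount factor $\gamma\in(0,1)$, a fixed sampling policy $\pi$, and features with $\|\phi(s,a)\|\le1$. The algorithm is (3) with $X_k=(S_k,A_k,S_{k+1})$ and
$$F((s,a,s'),\theta)=\phi(s,a)\Big[\mathcal R(s,a)+\gamma\max_{a'}\phi(s',a')^\top\theta-\phi(s,a)^\top\theta\Big].\tag{4}$$
The times $t_{\rm mix}$ and $t_{\rm rel}$ always refer to $\{X_k\}$. They exceed those of $\{S_k\}$ by at most one. The condition of [4] on the sampling policy is that, for some $\alpha>0$,
$$\gamma^2\mathbb E_\mu\big[\max_{a'}(\phi(s,a')^\top\theta)^2\big]-\mathbb E_\mu\big[(\phi(s,a)^\top\theta)^2\big]\le-\alpha\|\theta\|^2\quad\text{for all }\theta.\tag{5}$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Main Results

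Section 3.1 treats general SA, and Section 3.2 treats Q-learning. Section 3.3 explains the examples. All proofs are in the appendices.

### 3.1 The stability threshold of nonlinear stochastic approximation

**Assumption 3.1.** The chain $\{X_k\}$ is irreducible and aperiodic.

**Assumption 3.2.** For each $x$, the map $F(x,\cdot)$ is $L$-Lipschitz.

**Assumption 3.3.** There are a zero $\theta^*$ of $\bar F$ and constants $0<\alpha\le L$ and $\beta\ge\alpha/L^2$ such that, for all $\theta$,
$$2(\theta-\theta^*)^\top\bar F(\theta)\le-\alpha\|\theta-\theta^*\|^2-\beta\,\mathbb E_\mu\|F(X,\theta)-F(X,\theta^*)\|^2.$$

**Remark 3.1.** The drift assumption of [4] is $(\theta-\theta^*)^\top\bar F(\theta)\le-\alpha\|\theta-\theta^*\|^2$. Together with Assumption 3.2, it implies Assumption 3.3 with $\beta=\alpha/L^2$. The parameter $\beta$ measures expected cocoercivity, as in [12]. We keep it because it is much larger for Q-learning.

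Let $\sigma=\max_x\|F(x,\theta^*)\|$. For integers $\tau\ge r\ge1$, put
$$\epsilon^*=\frac1L\min\Big\{\frac1\tau,\ \sqrt{\frac{\alpha\beta}{\tau r}}\Big\}.$$
When $\beta=\alpha/L^2$, this is the quantity in the abstract.

**Theorem 3.1.** *There are absolute constants $c_0,C>0$ with the following property. Suppose that Assumptions 3.1–3.3 hold, that $\tau\ge r\ge t_{\rm rel}$, and that $0<\epsilon\le c_0\epsilon^*$. Suppose also that either*

*(a) $\tau\ge t_{\rm mix}$, with any law for $X_0$; or*

*(b) $\tau\ge d\,r\log(1/(\alpha\epsilon r))$ and $X_0\sim\mu$.*

*Then, for all $k\ge0$,*
$$\mathbb E\|\theta_k-\theta^*\|^2\le C\Big(\|\theta_0-\theta^*\|+\frac\sigma L\Big)^2\Big(1-\frac{\alpha\epsilon}2\Big)^k+C\sigma^2\Big(\frac{\epsilon r}\alpha+\frac{\epsilon^2L^2\tau r}{\alpha^2}\Big).\tag{6}$$
(See Appendix A.)

**Remark 3.2.** If also $\epsilon\tau\le\alpha/L^2$, as in (1), the limiting error in (6) is $O(\sigma^2\epsilon r/\alpha)$. In that range, the relaxation time replaces the mixing time entirely in the limiting error.

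The next theorem shows that both terms of $\epsilon^*$ and both terms of the limiting error are necessary. Call an instance *admissible* if it satisfies Assumptions 3.1–3.3, the map $-\bar F$ is $\alpha$-strongly monotone, and the chain is reversible with $t_{\rm mix}\le\tau$ and $t_{\rm rel}\le r$. Admissible instances also satisfy the drift assumption of [4].

**Theorem 3.2.** *There are absolute constants $\tau_0,c,C>0$ with the following property. Let $0<\alpha\le L/16$ and $\alpha/L^2\le\beta\le1/(8\alpha)$. Let $\tau\ge r\ge1$ be integers with $\tau\ge\tau_0$.*

*(a) For each $\epsilon\in[C\epsilon^*,1/L]$, there are an admissible instance with $\sigma=0$ and a point $\theta_0$ such that $\|\theta_k\|\to\infty$ exponentially fast, almost surely.*

*(b) For each $0<\epsilon\le1/(L\tau)$ and $\sigma_0>0$, there is an admissible instance with $\sigma\le\sigma_0$ such that, from $\theta_0=0$,*
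$$\liminf_k\|\mathbb E\theta_k-\theta^*\|\ge\frac{c\,\sigma_0\epsilon L\sqrt{\tau r}}\alpha,\qquad\liminf_k\mathbb E\|\theta_k-\theta^*\|^2\ge c\,\sigma_0^2\Big(\frac{\epsilon r}\alpha+\frac{\epsilon^2L^2\tau r}{\alpha^2}\Big).$$

*Both statements hold for every law of $X_0$. The instances have dimension $|\mathcal X|$ or $|\mathcal X|+1$.* (See Appendix B.)

For comparison, we record what a standard perturbation argument, of the kind used in [10], gives for affine maps.

**Proposition 3.1.** *Suppose that Assumptions 3.1–3.3 hold and each $F(x,\cdot)$ is affine. If $\epsilon<\alpha/(288L^2t_{\rm rel})$, then $\sup_k\mathbb E\|\theta_k\|^2<\infty$.* (See Appendix C.)

Thus $\alpha$, $L$ and $t_{\rm rel}$ determine a safe step size for all affine problems. By Theorem 3.2(a) with $\tau\to\infty$, they determine no safe step size for all Lipschitz problems, even when $t_{\rm rel}=1$.

### 3.2 The stability threshold of Q-learning with linear function approximation

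**Theorem 3.3.** *Consider Q-learning (4). Suppose that $\{S_k\}$ is irreducible and aperiodic, that $\bar F$ has a zero $\theta^*$, and that (5) holds. Then Assumptions 3.1–3.3 hold with $L=2$, $\beta=1$ and the $\alpha$ of (5). Hence, for $\tau\ge r\ge t_{\rm rel}$ satisfying (a) or (b) of Theorem 3.1, the bound (6) holds whenever*
$$\epsilon\le c\min\{1/\tau,\ \sqrt{\alpha/(\tau r)}\}.$$
*In particular, it holds with $\tau=r=4t_{\rm mix}$ whenever $\epsilon\le c\sqrt\alpha/t_{\rm mix}$.* (See Appendix D.)

**Remark 3.3.** With zero rewards, as in the experiment of [4], we have $\sigma=0$. The mean-square error then falls by a factor $\delta\le1/2$ within $O(t_{\rm mix}\alpha^{-3/2}\log(1/\delta))$ steps. The bound in [4] has $\alpha^{-2}$ in place of $\alpha^{-3/2}$.

**Theorem 3.4.** *There are absolute constants $c,C>0$ with the following property. For every $0<\alpha\le c$ and every integer $\tau\ge6$, there is an instance satisfying the hypotheses of Theorem 3.3, with $t_{\rm mix}\le\tau$, on which Q-learning from $\theta_0=(1,0)$ diverges exponentially fast, almost surely, for each $\epsilon\in[C\sqrt\alpha/\tau,1]$. It has nine states, two actions, two features, zero rewards, $\gamma=1/4$ and a deterministic sampling policy.* (See Appendix E.)

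**Remark 3.4.** The divergence is caused by Markovian sampling. With independent transitions drawn from $\mu$, Assumption 3.3 with $\beta=1$ gives $\mathbb E\|\theta_{k+1}\|^2\le(1-\alpha\epsilon)\mathbb E\|\theta_k\|^2$ on the same instance, for all $\epsilon\le1$.

### 3.3 Discussion

Theorem 3.2 uses two maps on a graph of large girth. Both have one coordinate per vertex. Both read only coordinates near the current vertex, so they barely affect the mean field.

The *tracking map* amplifies the coordinates near the walker. Before the walker leaves the neighborhood of a large coordinate, the map copies that coordinate to a vertex on the walker's path. Large girth keeps the destination fixed for order $\tau$ steps. The copying therefore keeps up with the walker once $\epsilon L\tau$ exceeds a constant.

The *echo map* marks each visited vertex and feeds the norm of the nearby marks into one extra coordinate. In $\tau$ steps, the walker spends about $r$ steps at each of about $\tau/r$ vertices. The marks thus have norm proportional to $\epsilon r\sqrt{\tau/r}=\epsilon\sqrt{\tau r}$, which is the geometric mean.

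The upper bound shows that no map can do worse. The arguments in [4, 19] compare $\theta_k$ with $\theta_{k-\tau}$, at a distance of order $\epsilon\tau$. We compare it with an optimally coupled copy that is independent of $X_k$, and bound that distance on the scale $\epsilon\sqrt{\tau r}$.

## 4 Conclusion

We determined, up to absolute constants and in the parameter range of Theorem 3.2, the stable step size and the limiting error for the nonlinear SA class of [4]. For Q-learning under (5), we determined the stable step size in terms of $\alpha$ and $t_{\rm mix}$.

Two finer questions remain open. We do not know the smallest dimension in which Theorem 3.2 holds. We also do not know the Q-learning threshold when $t_{\rm rel}\ll t_{\rm mix}$, since the tracking and echo maps are not of the form (4).

## A Proof of Theorem 3.1

Translate so that $\theta^*=0$. We take $c_0$ sufficiently small; no constant $C$ below depends on it. Put $T=8\tau$ and $\eta=\epsilon LT$. The hypotheses give
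$$\eta\le8c_0,\qquad\alpha\epsilon r\le c_0,\qquad\epsilon r\le c_0\beta,\qquad\epsilon^2L^2\tau r\le c_0^2\alpha\beta.\tag{7}$$

For a random vector $Z$, write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. Define
$$G(x,\theta)=F(x,\theta)-F(x,0),\qquad v(\theta)=\|G(\cdot,\theta)\|_\mu,$$
$$u_k=\|\theta_k\|_2,\qquad v_k=\|v(\theta_k)\|_2,\qquad w_k=Lu_k+\sigma.$$
The function $v$ is $L$-Lipschitz, and $\|\bar F(\theta)\|\le v(\theta)$. Assumption 3.3 therefore gives $\alpha\|\theta\|\le2v(\theta)$.

Let $\mu_k$ be the law of $X_k$, and put
$$q_k=\|\mu_k-\mu\|_1^{1/2},\qquad s_k=2^{-k/T},\qquad E_k=2^{-k/(2T)}w_0^2.$$
The sequence $q_k$ is nonincreasing. In case (a), (2) gives $q_k\le2s_k^4$. In case (b), $q_k=0$. Also $w_k\le(1+\epsilon L)^kw_0\le2^{k/(4T)}w_0$. Thus
$$q_kw_k\le2s_kw_0,\qquad q_kw_k^2\le2E_k,\qquad s_kw_0w_k\le E_k.\tag{8}$$

For finitely valued $Z$ and $X$, we measure dependence in the quadratic Wasserstein distance:
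$$D(Z;X)^2=\sum_x\mathbb P(X=x)\,W_2^2\big({\rm law}(Z\mid X=x),{\rm law}(Z)\big).$$
Let $D_k=D(\theta_k;X_k)$.

**Lemma A.1.**

*(i) On an extended probability space there is a vector $\theta_k'$, distributed as $\theta_k$ and independent of $(X_k,X_{k+1},\dots)$, with $\|\theta_k-\theta_k'\|_2=D_k$.*

*(ii) $D(Z;X)\le D(Y;X)+2\|Z-Y\|_2$, and $D(\Psi(Z);X)\le{\rm Lip}(\Psi)D(Z;X)$.*

*(iii) For probability vectors $a,b$ and finitely supported laws $\nu_i,\nu$,*
$$W_2^2\Big(\sum_ia_i\nu_i,\sum_ib_i\nu_i\Big)\le2\sum_i|a_i-b_i|\,W_2^2(\nu_i,\nu).$$

*Proof.* For (i), given $X_k=x$ and $\theta_k$, draw $\theta_k'$ from an optimal coupling, using fresh randomness. Its conditional law given $X_k=x$ does not depend on $x$. The Markov property extends this independence to the future.

Part (ii) follows from the triangle inequality and from applying $\Psi$ to a coupling.

For (iii), leave the common part $\sum_i\min(a_i,b_i)\nu_i$ in place. The two remainders have equal mass. If this mass is positive, let $A,B$ be their normalizations. Then $W_2^2(A,B)\le2W_2^2(A,\nu)+2W_2^2(B,\nu)$, and convexity of $W_2^2$ finishes the proof. □

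**Lemma A.2.** *For all $k$, $D(\theta_k;X_{k+T})\le D_k/8+C\epsilon r(v_k+\sigma)$.*

*Proof in case (a).* Let $\nu_x={\rm law}(\theta_k\mid X_k=x)$ and $\nu={\rm law}(\theta_k)$. By the Markov property, the law of $\theta_k$ given $X_{k+T}=y$ is $\sum_x\mathbb P(X_k=x\mid X_{k+T}=y)\nu_x$. Lemma A.1(iii), Bayes' rule and (2) give
$$D(\theta_k;X_{k+T})^2\le2\sum_x\mu_k(x)W_2^2(\nu_x,\nu)\sum_y|P^T(x,y)-\mu_{k+T}(y)|\le4\cdot2^{-8}D_k^2.$$

*Proof in case (b).* Put $Y_k=\|\theta_k\|+\sigma/L$, so that $|Y_{k+1}-Y_k|\le\epsilon LY_k$. If $Y_0=0$, all iterates vanish. Otherwise, for $i\in\mathbb Z$, let
$$U_k^i=\min(2^{-i}Y_k,\,2^i/Y_k)^3,\qquad m_k^i(x)=\mathbb E[U_k^i\mid X_k=x].$$
We claim that
$$\|m_k^i\|_\mu\le2\,\mathbb EU_k^i.\tag{9}$$
Over at most $r$ steps, $U^i$ changes by a factor in $[2^{-1/4},2^{1/4}]$. Since $U_0^i$ is deterministic, (9) holds for $k<r$. Suppose it holds at $k$. With $P^*$ the adjoint of $P$ in $L^2(\mu)$, stationarity gives $0\le m_{k+r}^i\le2^{1/4}(P^*)^rm_k^i$. Hence
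$$\|m_{k+r}^i\|_\mu\le2^{1/4}\Big((\mathbb EU_k^i)^2+\tfrac14\|m_k^i\|_\mu^2\Big)^{1/2}\le2^{3/4}\mathbb EU_k^i\le2\,\mathbb EU_{k+r}^i.$$
This proves (9).

Let $\delta=\alpha\epsilon r$. For each $i$, choose a $\delta2^i$-net of the ball of radius $2^{i+1}$, with at most $(5/\delta)^d$ points in that ball. On the event $2^i\le Y_k<2^{i+1}$, let $Z$ be a point of this net nearest to $\theta_k$. Then $\|Z-\theta_k\|_2\le\delta\|Y_k\|_2$.

Consider the event $A=\{2^i\le Y_k<2^{i+1},\,Z=z\}$. We have $\mathbb P(A\mid X_k=\cdot)\le8m_k^i$. By (2), (9) and $T/r\ge8d\log(1/\delta)$,
$$\sum_y\mu(y)\,|\mathbb P(A\mid X_{k+T}=y)-\mathbb P(A)|\le2^{-\lfloor T/r\rfloor}\cdot16\,\mathbb EU_k^i\le32\delta^{5d}\,\mathbb EU_k^i.$$
Apply Lemma A.1(iii) to point masses, with $\nu$ the point mass at zero. Since $\sum_i4^iU_k^i\le CY_k^2$, we obtain
$$D(Z;X_{k+T})^2\le C(5\delta^4)^d\|Y_k\|_2^2\le\delta^2\|Y_k\|_2^2.$$
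Lemma A.1(ii) now gives
$$D(\theta_k;X_{k+T})\le3\delta\|Y_k\|_2\le3\epsilon r(\alpha u_k+\sigma)\le6\epsilon r(v_k+\sigma).\qquad\square$$

**Lemma A.3.** *Set $v_j=0$ for $j<0$, and let $\bar v_k^2=\sum_{i\ge1}4^{-i}v_{k-iT}^2$. Then*
$$D_k\le C\epsilon\sqrt{\tau r}\,(\bar v_k+\sigma)+C\epsilon\tau s_kw_0.$$

*Proof.* Let $\Psi(\theta)=\theta+\epsilon\bar F(\theta)$ and $\xi=F-\bar F$. The map $\Psi$ fixes zero and is $(1+\epsilon L)$-Lipschitz. Moreover,
$$v(\Psi\theta)\le v(\theta)+\epsilon L\|\bar F(\theta)\|\le(1+\epsilon L)v(\theta).$$

For $j\le T$ and deterministic $\theta$, put $S_j(\theta)=\sum_{i<j}\xi(X_{k+i},\Psi^i\theta)$. Each function $\xi(\cdot,\Psi^i\theta)$ is centered and has $L^2(\mu)$ norm at most $e^\eta(v(\theta)+\sigma)$. If $X_k\sim\mu$, summing covariances with (2) gives
$$\mathbb E\|S_j(\theta)\|^2\le4rTe^{2\eta}(v(\theta)+\sigma)^2.$$
We always have $\|S_j(\theta)\|\le2Te^\eta(L\|\theta\|+\sigma)$. Changing the law of $X_k$ from $\mu$ to $\mu_k$ therefore adds at most $Cq_k^2T^2(L\|\theta\|+\sigma)^2$. By Lemma A.1(i) and (8),
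$$\|S_j(\theta_k')\|_2\le B_k:=C\sqrt{\tau r}\,(v_k+\sigma)+C\tau s_kw_0.$$

Next,
$$\theta_{k+j}-\Psi^j\theta_k=\epsilon\sum_{i<j}\big[F(X_{k+i},\theta_{k+i})-F(X_{k+i},\Psi^i\theta_k)\big]+\epsilon S_j(\theta_k).$$
The map $S_j$ is $2LTe^\eta$-Lipschitz. Thus $\Delta=\max_{j\le T}\|\theta_{k+j}-\Psi^j\theta_k\|_2$ satisfies
$$\Delta\le\eta\Delta+2\eta e^\eta D_k+\epsilon B_k.$$
For small $\eta$, Lemmas A.1(ii) and A.2 give
$$D_{k+T}\le e^\eta D(\theta_k;X_{k+T})+2\Delta\le\tfrac14D_k+C\epsilon B_k.$$

For $k<T$, we have $D_k\le2\|\theta_k-\theta_0\|_2\le C\epsilon\tau w_0$. Unroll the recursion, using $s_{k-iT}=2^is_k$ and $\sum_{i\ge1}4^{-i}v_{k-iT}\le\bar v_k$. □

We handle the additive noise with the Poisson equation, as in [1, 5]. Let $b=F(\cdot,0)$ and $g=\sum_{t\ge0}P^tb$, so that $g-Pg=b$. By (2), $\|g\|_\mu\le2r\sigma$. In case (a), also $\max_x\|g(x)\|\le4\tau\sigma$. In both cases,
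$$\|g(X_k)\|_2\le2r\sigma+4\tau q_k\sigma.\tag{10}$$
Define $V_k=u_k^2+2\epsilon\,\mathbb E[\theta_k^\top g(X_k)]$. Young's inequality, (8) and (10) give
$$|V_k-u_k^2|\le\tfrac12u_k^2+C\epsilon^2r^2\sigma^2+CE_k/L^2.\tag{11}$$

**Lemma A.4.** *With $\rho=1-\alpha\epsilon/2$,*
$$V_{k+1}\le\rho V_k-\frac{\epsilon\beta}2v_k^2+CR_k,\qquad R_k:=\frac{\epsilon^3L^2\tau r}\alpha(\bar v_k^2+\sigma^2)+\epsilon^2r\sigma^2+\frac{\epsilon E_k}L.$$

*Proof.* Write $F_k=F(X_k,\theta_k)$ and $f_k=\|F_k\|_2$. Expanding the square and using $g-Pg=b$ gives
$$V_{k+1}-V_k=2\epsilon\,\mathbb E[\theta_k^\top G(X_k,\theta_k)]+\epsilon^2f_k^2+2\epsilon^2\mathbb E[F_k^\top g(X_{k+1})].\tag{12}$$

In the first term, replace $\theta_k$ by $\theta_k'$, using
$$|\theta^\top G(x,\theta)-\theta'^\top G(x,\theta')|\le L(\|\theta\|+\|\theta'\|)\|\theta-\theta'\|.$$
Then replace $\mu_k$ by $\mu$ and apply Assumption 3.3. The first term is at most
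$$-\epsilon\alpha u_k^2-\epsilon\beta v_k^2+4\epsilon Lu_kD_k+2\epsilon Lq_k^2u_k^2.$$
Insert Lemma A.3. Apply Young's inequality to the contribution of its first summand, and (8) to the transient terms. The resulting bound is
$$-\tfrac34\epsilon\alpha u_k^2-\epsilon\beta v_k^2+CR_k.$$

The same two replacements give $f_k\le v_k+\sigma+LD_k+q_kw_k$. Also $f_k\le w_k$. By (10), the last two terms of (12) sum to at most
$$C\epsilon^2r\big(v_k^2+\sigma^2+L^2D_k^2+q_k^2w_k^2\big)+C\epsilon^2\tau q_kw_k^2\le\tfrac12\epsilon\beta v_k^2+CR_k.$$
The last inequality uses (7), (8) and Lemma A.3.

Finally, (11) and (7) give $-\frac34\epsilon\alpha u_k^2\le-\frac12\epsilon\alpha V_k+CR_k$. □

*Proof of Theorem 3.1.* Fix $k$. For a sequence $a$, write $[a]=\sum_{0\le j<k}\rho^{k-1-j}a_j$. Since $\rho^T\ge2^{-1/4}$,
$$[\bar v^2]\le\sum_{i\ge1}(4\rho^T)^{-i}[v^2]\le[v^2],\qquad[1]\le\frac2{\alpha\epsilon},\qquad[E]\le CT\rho^kw_0^2.$$
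Iterate Lemma A.4. The total coefficient of $[v^2]$ is at most $-\epsilon\beta/2+C\epsilon^3L^2\tau r/\alpha$, which is nonpositive by (7). Therefore
$$V_k\le\rho^k\Big(V_0+\frac{Cw_0^2}{L^2}\Big)+C\sigma^2\Big(\frac{\epsilon r}\alpha+\frac{\epsilon^2L^2\tau r}{\alpha^2}\Big).$$
Now apply (11) at times $0$ and $k$. Since $\epsilon r\le1/L\le1/\alpha$ and $E_k\le\rho^kw_0^2$, this gives (6). □

## B Proof of Theorem 3.2

The *$h$-lazy walk* on a regular graph moves to a uniformly chosen neighbor with probability $1/h$, and otherwise stays put. It is reversible with respect to the uniform distribution.

**Lemma B.1.** *There is an absolute integer $K$ with the following property. For all integers $\ell,h\ge1$ and all $\kappa>0$, there is a regular graph on $n$ vertices such that:*

- *each ball $B(x)$ of radius $2\ell$ induces a tree, and these balls have a common size $N\le\kappa n$;*
- *the $h$-lazy walk is irreducible and aperiodic, with $t_{\rm rel}\le h$ and $t_{\rm mix}\le K\ell h$.*

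*Proof.* We use two published results.

Let $p,q\equiv1\pmod4$ be distinct primes such that $q>2\sqrt p$ and $p$ is a square modulo $q$. By [13], there is a $(p+1)$-regular graph on $n=q(q^2-1)/2$ vertices with girth at least $2\log_pq$. Its adjacency eigenvalues, apart from one copy of $p+1$, have modulus at most $2\sqrt p$.

By [11], there is an absolute $K'$ such that, for each $M\ge2$, some prime $q\equiv1\pmod M$ satisfies $q\le M^{K'}$.

Choose a prime $p\equiv1\pmod4$ with $p\ge\max(257,1/\kappa)$. Take $q$ as above with $M=4p^{3\ell}$. By quadratic reciprocity, $p$ is a square modulo $q$. The girth is at least $6\ell>4\ell+1$, so the balls induce trees of equal size $N\le2p^{2\ell}$. Also $p^{9\ell}\le n\le p^{12K'\ell}$, which gives $N\le\kappa n$.

The nontrivial eigenvalues of the simple walk have modulus at most $p^{-1/4}\le1/4$. Those of the lazy walk have modulus at most $1-3/(4h)$. Since $e^{-3/4}<1/2$, we get $t_{\rm rel}\le h$.

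After $j$ moves, the total variation distance from uniform is at most $\frac12\sqrt n\,p^{-j/4}$. This is at most $1/8$ for $j\ge K''\ell$, with $K''$ an absolute integer. By Chebyshev's inequality, $32K''\ell h$ lazy steps contain at least $K''\ell$ moves with probability at least $7/8$. Take $K=32K''$. □

We always choose $\kappa\le(\alpha/L)^2$. Let $R_x$ be the projection of $\mathbb R^n$ onto the coordinates in $B(x)$. Then
$$\mathbb E_\mu\|R_Xz\|^2=\frac Nn\|z\|^2\le\frac{\alpha^2}{L^2}\|z\|^2.\tag{13}$$
In this appendix, put $b=L/4$ and $\rho=1-2\alpha\epsilon\ge7/8$. Both examples have the form
$$F(x,\theta)=-2\alpha\theta+H_x(\theta).$$

**Lemma B.2.** *Suppose that each $H_x$ is $L/2$-Lipschitz and that, for all $\theta,\theta'$,*
$$\|\mathbb E_\mu[H_X(\theta)-H_X(\theta')]\|\le\tfrac\alpha2\|\theta-\theta'\|,\qquad\beta\,\mathbb E_\mu\|H_X(\theta)-H_X(\theta')\|^2\le\tfrac\alpha8\|\theta-\theta'\|^2.$$
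*Then Assumptions 3.2 and 3.3 hold, and $-\bar F$ is $\alpha$-strongly monotone.*

*Proof.* The Lipschitz constant of $F$ is at most $2\alpha+L/2\le L$. The map $\mathbb E_\mu H_X/(2\alpha)$ is a contraction, so $\bar F$ has a zero. With $u=\theta-\theta'$,
$$2u^\top(\bar F(\theta)-\bar F(\theta'))\le-3\alpha\|u\|^2,$$
$$\beta\,\mathbb E_\mu\|F(X,\theta)-F(X,\theta')\|^2\le(8\alpha^2\beta+\alpha/4)\|u\|^2\le2\alpha\|u\|^2.$$
These inequalities give both remaining claims. □

**Lemma B.3 (tracking).** *Suppose that $8/(L\ell)\le\epsilon\le1/L$. On the graph of Lemma B.1, there are maps $H_x$ as in Lemma B.2, with $H_x(0)=0$, such that from $\theta_0=\mathbf 1$,*
$$\|\theta_k\|\ge(1+\epsilon L/8)^k\quad\text{along every trajectory of the walk.}$$

*Proof.* If $\ell\le{\rm dist}(v,x)\le2\ell$, let ${\rm mid}(v,x)$ be the vertex at distance $\ell$ from $v$ on the geodesic from $v$ to $x$. Define
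$$(M_x\theta)(w)=\Big(\sum_{v:\,{\rm mid}(v,x)=w}\theta(v)^2\Big)^{1/2},\qquad H_x=b(R_x+M_x).$$
The index sets for different $w$ are disjoint subsets of $B(x)$. Hence
$$\|H_x(\theta)-H_x(\theta')\|\le(L/2)\|R_x(\theta-\theta')\|.$$
By (13) and $\alpha\beta\le1/8$, Lemma B.2 applies.

The iterates stay nonnegative. Put $\Gamma=1+\epsilon b/2$. Since $2\alpha\le b/2$,
$$\theta_{k+1}(w)\ge\Gamma\theta_k(w)+\epsilon b\,(M_{X_k}\theta_k)(w)\quad\text{for }w\in B(X_k).\tag{14}$$

Suppose that at time $k_0$ some vertex $v$ satisfies ${\rm dist}(v,X_{k_0})\le\ell$ and $\theta_{k_0}(v)\ge\Gamma^{k_0}$. This holds at time zero. Let $k_1\ge k_0+\ell$ be the first later time at which ${\rm dist}(v,X_{k_1})=2\ell$. By (14), $\theta_k(v)\ge\Gamma^k$ for $k_0\le k\le k_1$. If $k_1=\infty$, we are done.

Otherwise, during $[k_1-\ell,k_1]$ the walker stays at depth at least $\ell$ in the tree $B(v)$. Its ancestor $w={\rm mid}(v,X_k)$ is therefore the same throughout this interval, and lies within distance $\ell$ of it. By (14),
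$$\theta_{k_1}(w)\ge\sum_{k=k_1-\ell}^{k_1-1}\Gamma^{k_1-1-k}\epsilon b\,\Gamma^k=\ell\epsilon b\,\Gamma^{k_1-1}\ge\Gamma^{k_1}.$$
The last step holds because $\ell\epsilon b\ge2$ implies $\ell\epsilon b\ge1+\epsilon b/2$. Repeat the argument with $(k_1,w)$ in place of $(k_0,v)$. □

*Proof of Theorem 3.2.* Take $\tau_0=2K$. If $\epsilon\ge16K/(L\tau)$, Lemma B.3 with $h=1$ and $\ell=\lfloor\tau/K\rfloor$ proves (a).

For the rest of the proof, choose
$$h=\min\{r,\lfloor\tau/(2K)\rfloor\},\qquad\ell=\lfloor\tau/(Kh)\rfloor\ge2,\qquad m=\ell h.$$
Then $t_{\rm rel}\le r$, $t_{\rm mix}\le\tau$, and
$$h\ge cr,\qquad\tau/(2K)\le m\le\tau/K,\qquad m/\sqrt\ell=\sqrt{mh}\ge c\sqrt{\tau r}.\tag{15}$$

Write $\theta=(y,z)\in\mathbb R\times\mathbb R^n$, and let $e_x$ be the coordinate vector of $x$. The echo map is
$$H_x(y,z)=\big(b\|R_xz\|,\ (a_0+a_1y)e_x\big),\qquad a_0\ge0,\quad0\le a_1\le\tfrac14\sqrt{\alpha/\beta}.$$
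Since $a_1\le L/4$, it is $L/4$-Lipschitz. By (13) and $\|\mathbb E_\mu e_X\|=n^{-1/2}\le\alpha/L$, its mean is $\alpha/4$-Lipschitz. The last condition of Lemma B.2 holds because $\beta\max(\alpha^2/16,a_1^2)\le\alpha/16$. The instance is therefore admissible. Its recursion is
$$y_{k+1}=\rho y_k+\epsilon b\|R_{X_k}z_k\|,\qquad z_{k+1}=\rho z_k+\epsilon(a_0+a_1y_k)e_{X_k},\tag{16}$$
which preserves nonnegativity.

Call a block of $m$ steps *good* if it contains at most $2\ell$ moves. By Markov's inequality, this has probability at least $1/2$. Disjoint blocks are good independently. In a good block starting at time $t$, the walk visits at most $3\ell$ vertices, all within distance $2\ell$ of each other. By Cauchy–Schwarz,
$$\Big\|R_{X_{t+j}}\sum_{i<j}e_{X_{t+i}}\Big\|\ge\frac j{\sqrt{3\ell}},\qquad j\le m.\tag{17}$$

*Part (a), remaining case.* Here $\epsilon<16K/(L\tau)$. If the constant $C$ in the theorem exceeds $16K$, then $\epsilon\ge C\epsilon^*$ forces
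$$\epsilon\ge\frac{C\sqrt{\alpha\beta}}{L\sqrt{\tau r}}.\tag{18}$$
Take $a_0=0$, $a_1=\frac14\sqrt{\alpha/\beta}$ and $\theta_0=(1,0)$. Then $\theta^*=0$ and $\sigma=0$.

In every block, (16) gives $y_{t+j}\ge\rho^jy_t$ and, coordinatewise,
$$z_{t+j}\ge\epsilon a_1\rho^{j-1}y_t\sum_{i<j}e_{X_{t+i}}.$$
In a good block, (17) then yields
$$y_{t+m}\ge\rho^my_t\Big(1+\frac{\epsilon^2a_1b}{\sqrt{3\ell}}\sum_{j<m}j\Big)\ge\rho^m(1+g)y_t,\qquad g:=\frac{\epsilon^2a_1b\,m^2}{7\sqrt\ell}.$$
Since $\epsilon Lm\le16$, we have $g\le3$, and so $\log(1+g)\ge g/4$. Also $\log\rho\ge-4\alpha\epsilon$. By the strong law of large numbers, almost surely
$$\liminf_k\frac{\log y_k}k\ge-4\alpha\epsilon+\frac g{8m}\ge\epsilon\Big(c\,\epsilon L\sqrt{\alpha/\beta}\,\sqrt{\tau r}-4\alpha\Big).$$
This is positive by (18) when $C$ is large.

*Part (b).* Take $a_0=\sigma_0$, $a_1=0$ and $\theta_0=0$. The zero of $\bar F$ is
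$$z^*=\frac{\sigma_0}{2\alpha n}\mathbf 1,\qquad y^*=\frac{b\sigma_0\sqrt N}{4\alpha^2n}.$$
Thus $F(x,\theta^*)=(0,\sigma_0(e_x-\mathbf 1/n))$, and $\sigma\le\sigma_0$. Since $N\le n$ and $n\ge1/\kappa$, we can make $\|\theta^*\|$ arbitrarily small by decreasing $\kappa$.

We have $\rho^m\ge1/2$. For $k\ge m$, apply (17) to the block ending at $k$ to get
$$\mathbb E\|R_{X_k}z_k\|\ge\frac{\epsilon\sigma_0m}{4\sqrt{3\ell}}.$$
By (15) and (16),
$$\liminf_k\mathbb Ey_k\ge c\,\sigma_0\epsilon L\sqrt{\tau r}/\alpha.$$

Next, $z_k=\epsilon\sigma_0\sum_{i<k}\rho^ie_{X_{k-1-i}}$ and $\mathbb P(X_i=X_j)\ge(1-1/h)^{|i-j|}$. Using $2\alpha\epsilon\le1/h$, we get
$$\liminf_k\mathbb E\|z_k\|^2\ge\frac{\epsilon^2\sigma_0^2}{(1-\rho^2)(1-\rho+\rho/h)}\ge\frac{\epsilon\sigma_0^2h}{8\alpha}\ge\frac{c\,\sigma_0^2\epsilon r}\alpha.$$
Neither lower bound depends on $\kappa$. Taking $\kappa$ small and applying Jensen's inequality to $y_k-y^*$ proves (b). □

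## C Proof of Proposition 3.1

Write $F(x,\theta)=A(x)\theta+b(x)$ and $r=t_{\rm rel}$. Define $J(x)$ by
$$\big((I+\epsilon A(x))\otimes(I+\epsilon A(x))\big)^\top=I+\epsilon J(x).$$
Then $\|J(x)\|\le3L$. By Assumption 3.3, the symmetric part of $\mathbb E_\mu J$ is at most $(-\alpha+\epsilon L^2)I$. Hence $\|I+\epsilon\mathbb E_\mu J\|\le1-\alpha\epsilon/4$.

On functions $f:\mathcal X\to\mathbb R^{d^2}$, let $(\mathcal Kf)(x)=(I+\epsilon J(x))(Pf)(x)$. Write $f=\bar f+f_0$ with $\bar f=\mathbb E_\mu f$, and define the norm
$$\mathcal N(f)=\|\bar f\|+12\epsilon L\sum_{t\ge0}\|P^tf_0\|_\mu.$$
By (2), the series is at most $2r\|f_0\|_\mu$.

The mean of $\mathcal Kf$ has norm at most $(1-\alpha\epsilon/4)\|\bar f\|+3\epsilon L\|f_0\|_\mu$. Its centered part is $Pf_0$ plus a centered function of norm at most $3\epsilon L(\|\bar f\|+\|f_0\|_\mu)$. Therefore
$$\mathcal N(\mathcal Kf)\le\mathcal N(f)-\Big(\frac{\alpha\epsilon}4-72\epsilon^2L^2r\Big)\|\bar f\|-\big(9\epsilon L-72\epsilon^2L^2r\big)\|f_0\|_\mu.$$
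Both brackets are positive, so $\mathcal K$ is a strict contraction.

Let $\Phi_k=(I+\epsilon A(X_{k-1}))\cdots(I+\epsilon A(X_0))$. Then
$$(\mathcal K^k{\rm vec}\,I)(x)={\rm vec}\,\mathbb E[\Phi_k^\top\Phi_k\mid X_0=x].$$
So $\mathbb E[\|\Phi_k\|^2\mid X_0=x]$ decays geometrically, uniformly in $x$. Unrolling (3) and applying Minkowski's inequality shows that $\mathbb E\|\theta_k\|^2$ is bounded. □

## D Proof of Theorem 3.3

The chain $\{X_k\}$ is irreducible and aperiodic by [4, Lemma C.2]. The map (4) is $(1+\gamma)$-Lipschitz. Condition (5) forces $\alpha\le1$, so $L=2$ and $\beta=1$ lie in the allowed range.

Put $u=\theta-\theta^*$, and define
$$f=\phi(s,a)^\top u,\qquad h=\gamma\max_{a'}\phi(s',a')^\top\theta-\gamma\max_{a'}\phi(s',a')^\top\theta^*.$$
Then $F(x,\theta)-F(x,\theta^*)=\phi(s,a)(h-f)$. We complete the square, as in the Dirichlet-form identity for TD learning [16]:
$$2u^\top\bar F(\theta)=\mathbb E_\mu[2f(h-f)]=\mathbb E_\mu[h^2-f^2]-\mathbb E_\mu(h-f)^2.$$

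We have $h^2\le\gamma^2\max_{a'}(\phi(s',a')^\top u)^2$, and $s'$ has the same stationary law as $s$. Thus (5) gives $\mathbb E_\mu[h^2-f^2]\le-\alpha\|u\|^2$. Also $(h-f)^2\ge\|F(x,\theta)-F(x,\theta^*)\|^2$. This is Assumption 3.3 with $\beta=1$. The remaining claims follow from Theorem 3.1. □

## E Proof of Theorem 3.4

Put $\nu=8\sqrt\alpha$, which we may assume is smaller than any given absolute constant. Put $r=\lfloor\tau/3\rfloor\ge2$.

Let $\omega_k\in\{0,1,-1\}$ be the chain that keeps its value with probability $1-1/r$. Otherwise it is resampled, taking the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The state of the MDP is $S_k=(\omega_{k-1},\omega_k)$, whatever the actions. This chain is irreducible and aperiodic, and $t_{\rm mix}\le2r+2\le\tau$.

The rewards vanish, $\gamma=1/4$, and $\pi$ always selects action $0$. The features are
$$\phi((i,j),0)=\tfrac18(1,j),\qquad\phi((i,j),1)=\tfrac18(4t_i,0),$$
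where $t_0=1+\nu-2\nu^2$ and $t_{\pm1}=1-\nu-2\nu^2$. Since $t_i\in[1/2,2]$, the features have norm at most one. Clearly $\bar F(0)=0$.

**Lemma E.1.** *Condition (5) holds.*

*Proof.* For $\theta=(y,z)$,
$$64\gamma^2\max_a(\phi((i,j),a)^\top\theta)^2=\max\{(y+jz)^2/16,\ t_i^2y^2\}\le t_i^2y^2+z^2/8.$$
Moreover, $\mathbb E_\mu t_i^2=1-3\nu^2+4\nu^4\le1-\nu^2$, and $64\,\mathbb E_\mu(\phi(s,0)^\top\theta)^2=y^2+z^2/2$. The left side of (5) is therefore at most
$$-(\nu^2y^2+3z^2/8)/64\le-\alpha\|\theta\|^2.\qquad\square$$

Write $\theta_k=(y_k,z_k)$ and $h=\epsilon/64$. Define
$$\zeta_k=z_k/y_k,\qquad M_k=\omega_k\zeta_k,\qquad\Delta_k=t_{\omega_k}-1-M_k.$$

**Lemma E.2.** *For all $k$, we have $y_k>0$, $|\zeta_k|\le2\nu$, and*
$$y_{k+1}=(1+h\Delta_k)y_k,\qquad\omega_k(\zeta_{k+1}-\zeta_k)=-h(\nu\omega_k^2+M_k)+O(h\nu^2),$$
*with an absolute implied constant.*

*Proof.* The two inequalities hold at $k=0$. Suppose they hold at $k$. Then $|\Delta_k|\le4\nu$, and action $1$ attains the maximum at $S_{k+1}=(\omega_k,\omega_{k+1})$. The update is therefore $\theta_{k+1}=\theta_k+h\Delta_ky_k(1,\omega_k)$. This gives the formula for $y_{k+1}$, which is positive, and
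$$\zeta_{k+1}-\zeta_k=\frac{h\Delta_k(\omega_k-\zeta_k)}{1+h\Delta_k}.$$

If $\omega_k=0$, then $\Delta_k>0$, so $|\zeta_{k+1}|\le|\zeta_k|$. The last claim is trivial in this case.

If $\omega_k=\pm1$, then
$$\omega_k\zeta_{k+1}=(1-\lambda)M_k-\lambda(\nu+2\nu^2),\qquad\lambda=\frac{h(1-M_k)}{1+h\Delta_k}=h(1+O(\nu))\in[0,1].$$
This proves both $|\zeta_{k+1}|\le2\nu$ and the last claim. □

*Proof of Theorem 3.4.* The variable $\zeta_{k+1}$ is determined by $\omega_0,\dots,\omega_k$, and $\mathbb E[\omega_{k+1}\mid\omega_0,\dots,\omega_k]=(1-1/r)\omega_k$. By Lemma E.2,
$$\mathbb E[M_{k+1}\mid\omega_0,\dots,\omega_k]=(1-1/r)\big(M_k-h(\nu\omega_k^2+M_k)+O(h\nu^2)\big).$$

Average over $k<n$. Averages of bounded martingale differences tend to zero almost surely, and the average of $\omega_k^2$ tends to $1/2$. With $H=h(r-1)$, we obtain
$$\frac1n\sum_{k<n}M_k=-\frac{H\nu}{2(1+H)}+O(\nu^2)+o(1)\quad\text{almost surely}.$$

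The average of $t_{\omega_k}-1$ tends to $-2\nu^2$, and $\log(1+h\Delta_k)\ge h\Delta_k-16h^2\nu^2$. Hence, for an absolute constant $C_1$, almost surely
$$\liminf_n\frac{\log y_n}n\ge h\nu\Big(\frac H{2(1+H)}-C_1\nu\Big).$$
The right side is positive if $\nu<1/(4C_1)$ and $H>4C_1\nu$. The first inequality holds for small $\alpha$. Since $H\ge c\epsilon\tau$, the second holds when $\epsilon\ge C\sqrt\alpha/\tau$ with $C$ large. □
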